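# On the Error Rates of Ridge Classification Rules Tuned by Sample Reuse

Claude

*Autonomous unpublished manuscript*

A ridge classification rule for two multivariate normal populations with a common covariance matrix is usually tuned by minimizing a resampled count of misclassifications. Whether the resulting rule is better than the linear discriminant rule that it replaces has been examined mainly by simulation.

We obtain the leading term of the difference between the two expected error rates, in a single formula for a general class of resampling plans. The samples have equal sizes with total $N$, the dimension is $p\le N^{1-\varepsilon}$, and the ridge parameter ranges over a fine grid. The covariance matrix is well conditioned, the Mahalanobis distance is of order one, and the mean difference stays away from the eigenspaces of the covariance matrix in a sense made precise below.

Every plan in the class increases the error rate when $p=o(N^{3/5})$. Suppose further that the optimal ridge parameter is positive and of order $p/N$. Then the ordinary bootstrap with $B$ resamples, $B$ at most polynomial in $N$, begins to help at dimension $\max(N^{2/3}B^{-1/3},N^{3/5})$. Leave-one-out cross-validation and the .632 bootstrap begin to help at dimension $N^{2/3}$. The out-of-bag bootstrap and two-fold cross-validation recover no positive fraction of the available gain anywhere in this range of dimensions. The closed form rule of Loh (1993) asymptotically recovers all of it once $p\ge N^{\varepsilon}$.

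Some key words: Linear discriminant analysis; Ridge classification rules; Error rate; Bootstrap; Cross-validation; Cube root asymptotics; Critical dimension.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn from $N_p(\mu^{(1)},\Sigma)$ and $X_{n+1},\dots,X_N$ from $N_p(\mu^{(2)},\Sigma)$, independently, where $N=2n$. A further observation $X$ comes from each population with probability 1/2. Let $\bar X^{(1)},\bar X^{(2)}$ be the sample means and $S$ the pooled covariance matrix. For $0\le\lambda\le1$, the ridge rule assigns $X$ to the first population when

$$[X-(\bar X^{(1)}+\bar X^{(2)})/2]'\Big[(1-\lambda)S+\frac{\lambda}{p}(\mathrm{tr}S)I\Big]^{-1}(\bar X^{(1)}-\bar X^{(2)})\ge0. \tag{1}$$

The choice $\lambda=0$ gives the rule of Anderson (1951), which we call *USUAL*. We write $R(\hat\lambda)$ for the expected error rate of (1) with a possibly data dependent parameter $\hat\lambda$.

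Ridge rules go back to DiPillo (1976). Friedman (1989) chose $\lambda$ by leave-one-out cross-validation (*LOO*), and the bootstrap error estimates of Efron (1983) can be used in the same way. Loh (1993) expanded $R(\lambda)$ for fixed $p$ and substituted estimates into the minimizer, obtaining a closed form rule *ASYMP*; see also Loh (1997). He compared it by simulation with *LOO* and with a bootstrap rule *BOOT*. In all thirty cases of his Table 6, both sample reuse rules had a larger average error rate than *USUAL*. He attributed such losses to the coarse grid for $\lambda$, but found that a finer grid did harm in other configurations.

To our knowledge, later theory has not decided this comparison. Dobriban and Wager (2018) and Wang and Jiang (2018) found limits of the error rate for a given ridge parameter when $p$ is proportional to $N$. Hastie et al. (2022) proved first order optimality of cross-validated ridge regression, and Dæhlen, Hjort and Hobæk Haff (2026) studied the effect of tuning by smooth criteria. Austern and Zhou (2020) gave limit laws for the cross-validated error of a given procedure. Closest in purpose are Hall and Kang (2005) and Ghosh and Hall (2008). They showed, for kernel classifiers in fixed dimension, that a good estimate of the error rate can be a poor tuning criterion.

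Two known ideas suggest what to expect. First, a misclassification count is a rough function of $\lambda$, so its minimizer should fluctuate on the scale $N^{-1/3}$ (Chernoff 1964; Kim and Pollard 1990). Smoothing reduces such fluctuations (Horowitz 1992), and resampling acts as a smoother (Efron and Tibshirani 1997; Bühlmann and Yu 2002). Second, resampling changes the effective size of the training sample and hence the target. For instance, Efron (1983) related the out-of-bag error to half-sample cross-validation.

This article determines both effects. Since (1) is scale equivariant, we take $\mathrm{tr}\Sigma=p$. Put $\Omega=\Sigma^{-1}$ and

$$\Delta_j^2=(\mu^{(1)}-\mu^{(2)})'\Omega^{j}(\mu^{(1)}-\mu^{(2)}),\quad \Delta=\Delta_1,\quad \bar\omega=\frac{\Delta_2^2}{\Delta^2},\quad \omega^2=\frac{\Delta_3^2}{\Delta^2}-\bar\omega^2,$$

$$a=\frac{\Delta\omega^2}{4}\phi(\Delta/2),\qquad \lambda_0=\frac{4(\mathrm{tr}\Omega-p\bar\omega)+\Delta^2(\mathrm{tr}\Omega-\bar\omega)}{N\Delta^2\omega^2}.$$

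Here $\phi$ and $\Phi$ denote the standard normal density and distribution function. Apart from $N$ replacing $N-2$, $\lambda_0$ is Loh's approximation to the optimal ridge parameter. Under the conditions of Section 2, we show that a sample reuse rule has $R(\hat\lambda)-R(0)$ approximately equal to $aE(\Lambda^2-2\lambda_0\Lambda)$, where

$$\Lambda=\arg\min_{t\ge0}\{a(t^2-2\rho\lambda_0t)+G(t)\}. \tag{2}$$

The number $\rho$ and the Gaussian process $G$ are given explicitly by inner products of the resampling weights. The proof conditions on the sufficient statistics of many small blocks of observations. This fixes any prescribed finite number of refitted rules and leaves the error counts of the blocks independent. Section 3 uses the formula to compare the standard procedures.

We assume throughout that $\omega$ is bounded away from zero. Since $\omega=0$ exactly when $\mu^{(1)}-\mu^{(2)}$ is an eigenvector of $\Sigma$, the results concern situations like the third of Loh's configurations. They do not cover his first two, in which $\lambda_0$ is undefined.

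## 2 Asymptotic Error Rate Expansion

The dimension, the parameters and the resampling plan may all depend on $N$. Fix constants $0<\varepsilon<1$ and $C_0>1$.

**Condition A.** $2\le p\le N^{1-\varepsilon}$, and $\Delta$, $\omega$ and the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$.

In particular $\lambda_0=O(p/N)$. For $w,v\in\mathbb R^N$ let $\langle w,v\rangle=N^{-1}\sum_iw_iv_i$ and $\|w\|^2=\langle w,w\rangle$. A *weight* is a nonnegative vector whose entries sum to $n$ over each sample. A *plan* is a finite family of training weights $w_j$, test weights $v_j$ and probabilities $\pi_j$. Its criterion is

$$\hat R=\sum_j\pi_j\hat R_j,\qquad \hat R_j(\lambda)=\frac1N\sum_{i}v_{ji}\,1\{X_i\text{ is misclassified by (1) fitted with weights }w_j\}.$$

Fitting with weights means using the weighted means and the weighted pooled covariance matrix.

**Condition B.** The plan is nonrandom and has at most $N^{C_0}$ members. Each of its weights has norm at most $C_0$, entries at most $C_0\log N$, and at most $C_0\log N$ distinct entries. Any two training weights are either equal or at distance at least $1/C_0$.

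Random plans are handled by conditioning in Section 3. Define

$$b=\sqrt{2/\pi}\,\omega\phi(\Delta/2),\qquad \eta^2=\frac{(4+\Delta^2)p}{N\Delta^2\omega^2},\qquad \psi_{jl}(t)=(t^2+\eta^2\|w_j-w_l\|^2)^{1/2},$$

$$\rho=\sum_j\pi_j\langle w_j,w_j-v_j\rangle,\qquad V(t)=\frac bN\sum_{j,l}\pi_j\pi_l\langle v_j,v_l\rangle\{\psi_{jl}(t)-\psi_{jl}(0)\}. \tag{3}$$

Let $G$ be the continuous centered Gaussian process with $G(0)=0$ and $E\{G(t)-G(t')\}^2=V(t-t')$. It exists because $V(t)$ is a Bernstein function of $t^2$.

For $t>0$, $V(t)/t$ is nondecreasing and $V(t)/t^2$ is nonincreasing. Hence

$$\min(x,x^2)V(t)\le V(xt)\le\max(x,x^2)V(t),\qquad x>0. \tag{4}$$

Let $r$ be the unique positive solution of $V(r)=r^4$, and put $s=r+p/N$. As $\sum\pi_j\pi_l\langle v_j,v_l\rangle=\|\sum\pi_jv_j\|^2$ lies in $[1,C_0^2]$, we have

$$c\min\{N^{-1/3},(Np)^{-1/4}\}\le r\le CN^{-1/3},\qquad s\ge cN^{-2/5}. \tag{5}$$

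Here and below $c$ and $C$ are positive constants that do not depend on $N$.

**Theorem 1** *Assume Conditions A and B. Let $\hat\lambda$ be any minimizer of $\hat R$ on $\{0,1/J,\dots,1\}$, where $J\le N^{C_0}$ and $Js\to\infty$. Then, with $\Lambda$ as in (2),*

$$R(\hat\lambda)-R(0)=aE(\Lambda^2-2\lambda_0\Lambda)+o(s^2). \tag{6}$$

*The same holds for LOO, with $\rho=1$ and $V(t)=b|t|/N$.*

The next result supplies the benchmark. We write $\lambda_0^+=\max(\lambda_0,0)$.

**Theorem 2** *Assume Condition A and $p\ge N^\varepsilon$. Then both $\inf_{0\le\lambda\le1}R(\lambda)$ and $R(\hat\lambda_{ASYMP})$ equal*

$$R(0)-a(\lambda_0^+)^2+o(p^2/N^2).$$

The rest of this section proves the two theorems from five lemmas given in the Appendix.

*Notation.* An event holds *with high probability* if its complement has probability $O(N^{-D})$ for every $D$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le N^\alpha y$ with high probability for every $\alpha>0$. These statements are uniform over all indices, of which there are polynomially many. Put

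$$h=(p/N)^{1/2},\quad K=\lfloor N^{\varepsilon/100}\rfloor,\quad \chi=N^{-1/2}+h^2,\quad \zeta=N^{-1/2}+h^2K^{-1/2},$$

and $\lambda_N=K(N^{-1/3}+h^2)$. Then $K^{50}h\le1$, $h\chi\le\zeta\le CsK^{-1/2}$, $\lambda_N=O(N^{-c})$ and $\lambda_N/s\to\infty$. For an interval $I$, $f(I)$ is the increment of a function $f$ over $I$.

*Standardization.* Let $y_i=1$ in the first sample and $y_i=-1$ in the second. Put $\delta=\Sigma^{-1/2}(\mu^{(1)}-\mu^{(2)})$ and

$$x_i=y_i\Sigma^{-1/2}\{X_i-(\mu^{(1)}+\mu^{(2)})/2\}=\delta/2+\xi_i.$$

The $\xi_i$ are independent $N_p(0,I)$. For $w\in\mathbb R^N$ define

$$\bar\xi_w=\frac1N\sum w_i\xi_i,\qquad m_w=\frac1N\sum w_iy_i\xi_i,\qquad A_w=\frac1N\sum w_i(\xi_i\xi_i'-I),$$

$$d_w=\delta+2\bar\xi_w,\qquad S_w=I+A_w-\bar\xi_w\bar\xi_w'-m_wm_w',\qquad \kappa_w=\mathrm{tr}(\Sigma S_w)/p,$$

$$Q_w(\lambda)=[(1-\lambda)S_w+\lambda\kappa_w\Omega]^{-1},\qquad \beta_w=Q_wd_w,\qquad W_{wi}=(x_i-y_im_w)'\beta_w.$$

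Apart from null events, the rule fitted with weight $w$ misclassifies $X_i$ exactly when $W_{wi}(\lambda)<0$. The subscript 1 denotes the weight of all ones, and the subscript 0 gives the population quantities. Let

$$M_{wv}(\lambda)=\Phi\Big(-\frac{d_v'\beta_w}{2(\beta_w'S_v\beta_w)^{1/2}}\Big),\qquad \ell(\lambda)=M_{00}(\lambda)-M_{00}(0).$$

Let $L(\lambda)$ be the error rate of (1) given the data, so that $R(\hat\lambda)=EL(\hat\lambda)$. Put $\nu_j=\hat R_j-M_{w_jv_j}$ and $\nu=\sum\pi_j\nu_j$. Lemma 2 shows that $\ell(\lambda)\ge c\lambda^2$, that $\ell(\lambda)=a\lambda^2+O(\lambda^3)$, and that uniformly on $[0,1]$

$$L(\lambda)-L(0)=\ell(\lambda)+(Z-2a\lambda_0)\lambda+O_\prec(h\chi\lambda+h\lambda^2), \tag{7}$$

$$\hat R(\lambda)-\hat R(0)=\ell(\lambda)-2a\rho\lambda_0\lambda+\nu([0,\lambda])+O_\prec(\zeta\lambda+h\lambda^2), \tag{8}$$

where $EZ=0$ and $Z\prec N^{-1/2}$. The main task is to compare $\nu$ with $G$.

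*Blocks.* Fix $k$ and choose $k$ members $j_1,\dots,j_k$ of the plan, with repetitions allowed. Group the observations according to the values of $y_i$ and of the $2k$ chosen weights. Cut each group into blocks of size $K$. The number of observations left over is $O(K\log^{2k}N)$.

Let $\mathcal F$ be generated by the leftover observations and by the mean $\bar x_g$ and covariance matrix (with divisor $K$) of every block $g$. The chosen weights are constant on blocks, so their fitted rules and the functions $M_{w_jv_j}$ are $\mathcal F$-measurable. Given $\mathcal F$ the blocks are independent, and we may write

$$x_i=\bar x_g+T_gu_i,\qquad i\in g. \tag{9}$$

Here $T_g$ is an $\mathcal F$-measurable $p\times(K-1)$ matrix with $T_gT_g'$ equal to the block covariance matrix. The $u_i$ are the vertices of a uniformly rotated regular simplex on the sphere of radius $\sqrt{K-1}$ in $\mathbb R^{K-1}$. Indeed, the orthonormal contrasts within a block form a standard normal $(K-1)\times p$ matrix independent of $\bar x_g$. Its law is invariant under left multiplication by orthogonal matrices, and the block covariance matrix is a maximal invariant.

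*Moments.* Let $I_1,\dots,I_k$ be subintervals of an interval $I\subset[0,\lambda_N]$ of length $t$. We claim that, uniformly in these intervals,

$$E\prod_{q=1}^k\nu(I_q)=E\prod_{q=1}^kG(I_q)+o(\sigma^k),\qquad \sigma=V(t)^{1/2}+st+s^2/K. \tag{10}$$

Let $\Gamma_{jl}(I_1,I_2)$ be the double increment of $-\psi_{jl}(\lambda-\tilde\lambda)/2$ over $I_1\times I_2$. By convexity,

$$0\le\Gamma_{jl}(I_1,I_2)\le\Gamma_{jl}(I,I)=\psi_{jl}(t)-\psi_{jl}(0).$$

Moreover $EG(I_1)G(I_2)$ is the $\pi$-average of $(b/N)\langle v_j,v_l\rangle\Gamma_{jl}(I_1,I_2)$.

The left side of (10) is the $\pi$-average of $E\prod_q\nu_{j_q}(I_q)$. For each tuple we condition on its own $\mathcal F$ and expand the moment in joint cumulants. The variables are bounded and $\sigma\ge1/N$ for large $N$, so the exceptional events of Lemmas 3 and 4 may be ignored.

Let $Y_{ji}(\lambda)=1\{W_{w_ji}(\lambda)<0\}$. Put $h_0=h$ if $p<N^{1/4}$ and $h_0=0$ otherwise. When $h_0>0$ we have $h_0\le N^{-3/8}$ and $s\ge cN^{-1/3}$. Together with (5), this gives

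$$K^2t^2/N+Kh_0/N+K^2t/N^2+Ke^{-cK}=o(\sigma^2). \tag{11}$$

By Lemma 3, every first cumulant is $O_\prec(\zeta t+K/N)$, and hence $o(\sigma)$.

A cumulant of higher order is the sum over blocks of the joint cumulants of the variables

$$\Xi_{qg}=N^{-1}\sum_{i\in g}v_{j_qi}Y_{j_qi}(I_q).$$

For order two, Lemma 4(a) and (b) bound the products of means and the terms with two distinct observations. Lemma 4(c) evaluates the other terms. The second cumulant with indices $j_1=j$, $j_2=l$ is therefore

$$\frac bN\langle v_j,v_l\rangle\{\Gamma_{jl}(I_1,I_2)+o(\Gamma_{jl}(I,I))\}+o(\sigma^2),$$

where (11) also absorbs the omission of the leftover observations.

For order $m\ge3$, expand the cumulant in moments and bound all but the first two variables by $CK\log N/N$. The result is at most

$$C\Big(\frac{K\log N}{N}\Big)^{m-2}\sum_g\big\{E(|\Xi_{1g}\Xi_{2g}|\mid\mathcal F)+E(|\Xi_{1g}|\mid\mathcal F)\,E(|\Xi_{2g}|\mid\mathcal F)\big\}.$$

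By Lemma 4 and (11), the sum is at most $CKN^{-1}\langle v_j,v_l\rangle\Gamma_{jl}(I,I)+o(\sigma^2)$, whose $\pi$-average is $O(K\sigma^2)$. Also $K/N\le C\sigma K^2N^{-1/5}$. So the $\pi$-average of this bound on the cumulant is $o(\sigma^m)$.

All these bounds are nonrandom, and each depends only on the members of the plan that enter the cumulant. Thus the average over tuples factorizes over the parts of each partition in the moment expansion. Only pairings contribute to the leading term, and they give the Gaussian moment. This proves (10).

*Location of the minimum.* Take $k=1$. Lemmas 3 and 4(a), with Bernstein's inequality over the blocks, give at every grid point

$$\nu([0,\lambda])\prec K^{3/4}(\lambda/N)^{1/2}+\zeta\lambda+K/N.$$

For $\lambda>\lambda_N$, the term $\ell(\lambda)$ in (8) exceeds all the others by a power of $N$. Hence $\hat\lambda\le\lambda_N$ with high probability.

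Since $V(s)\le s^4$, (4) and (10) show that an increment of $\nu/s^2$ over a subinterval of $[0,\lambda_N]$ of length $sx$ has $L^k$ norm at most $C_k(x^{1/2}+x+1/K)$. Let $\tilde\nu$ interpolate $\nu-\nu(0)$ linearly on a regular partition of $[0,\lambda_N]$ with mesh of order $s/K^2$. Its increments satisfy the same bound without the term $1/K$.

The largest difference between $\tilde\nu$ and $\nu-\nu(0)$ at the grid points in $[0,\lambda_N]$ has $L^k$ norm $O(J^{1/k}s^2/K)$. This is $o(s^2)$ for large $k$. By Kolmogorov's criterion the processes $x\mapsto\tilde\nu(sx)/s^2$ are tight on compact intervals, and their suprema over $0\le x\le X$ have $L^k$ norm $O(X)$ for $X\ge1$.

For $X$ large, (8) shows that $X<\hat\lambda/s\le2X$ forces $|\nu([0,\hat\lambda])|\ge cs^2X^2$, outside a fixed exceptional event. This has probability $O(X^{-k})$. Therefore $(\hat\lambda/s)^2$ is uniformly integrable. The same argument applies to $(\Lambda/s)^2$.

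The functions $V(sx)/s^4$ are convex and bounded by $\max(|x|,x^2)$. So every subsequence has a further subsequence along which

$$a\to a_*,\qquad \rho\to\rho_*,\qquad \lambda_0/s\to\tau,\qquad V(sx)/s^4\to V_*(x).$$

By (10) and the method of moments, $\tilde\nu(s\,\cdot)/s^2$ converges weakly to the Gaussian process $G_*$ with increment variance $V_*$. So does $G(s\,\cdot)/s^2$. By (4), $V_*$ either vanishes identically or is positive away from 0.

A continuous Gaussian process on $[0,\infty)$ or $\mathbb R$ whose increments all have positive variance almost surely has at most one minimizer (Kim and Pollard 1990, Lemma 2.6). In both cases, then,

$$\Lambda_*=\arg\min_{x\ge0}\{a_*(x^2-2\rho_*\tau x)+G_*(x)\}$$

is unique. As $Js\to\infty$, (8) and the continuous mapping theorem show that $\hat\lambda/s$ converges in law to $\Lambda_*$, and so does $\Lambda/s$. By (7) and uniform integrability,

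$$\{R(\hat\lambda)-R(0)\}/s^2\to a_*E(\Lambda_*^2-2\tau\Lambda_*), \tag{12}$$

and $aE(\Lambda^2-2\lambda_0\Lambda)/s^2$ has the same limit. This proves (6) under Condition B.

For *LOO*, Lemma 5 gives the same decomposition with a single member, up to an additive error $O_\prec(s^2/K^2)$. Such an error affects neither (10) nor the localization. This proves Theorem 1.

*The benchmark.* When $p\ge N^\varepsilon$, $h\chi$ is smaller than $h^2$ by a power of $N$. Taking expectations in (7) gives, uniformly in $\lambda$,

$$R(\lambda)-R(0)=\ell(\lambda)-2a\lambda_0\lambda+o(h^4+\lambda^2).$$

The infimum is $-a(\lambda_0^+)^2+o(h^4)$.

By Lemma 1(a), the sample versions of $\Delta_j^2$, $\mathrm{tr}\Sigma/p$ and $\mathrm{tr}\Omega/p$ have errors $O_\prec(h)$. Since *ASYMP* substitutes these into $\lambda_0$ and truncates to $[0,1]$, we have $\hat\lambda_{ASYMP}=\lambda_0^++O_\prec(h^3)$. As $EZ=0$, the quantity $E(Z\hat\lambda_{ASYMP})$ is $O_\prec(h^3N^{-1/2})$, which is $o(h^4)$. Now (7) proves Theorem 2.

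## 3 Comparison of the Procedures

Throughout this section Condition A and the grid conditions of Theorem 1 are in force.

**Corollary 1** *For LOO and for every plan satisfying Condition B, the following hold.*

*(i) If $p/N=o(r)$, then $R(\hat\lambda)-R(0)$ is eventually positive and of exact order $r^2$. This applies to every such plan when $p=o(N^{3/5})$.*

*(ii) If $r=o(p/N)$ and $\rho\ge0$, then $R(\hat\lambda)-R(0)=-\rho(2-\rho)a(\lambda_0^+)^2+o(p^2/N^2)$.*

*(iii) If $\liminf\rho\ge2$, then $\liminf (N/p)^2\{R(\hat\lambda)-R(0)\}\ge0$.*

*Proof.* We use (12) along subsequences. If $V_*\not\equiv0$, then $\Lambda_*$ is not constant, because the difference of the limiting criterion at any two points is a nondegenerate normal variable.

In (i), $\tau=0$ and $V_*(1)=1$, so the limit is positive. The last assertion of (i) follows from (5). In (ii), $V_*\equiv0$ and $\Lambda_*=\rho_*\tau^+$.

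For (iii), part (ii) allows us to assume $p/N=O(r)$, so that $V_*\not\equiv0$. The limit in (12) is clearly positive if $\tau\le0$. If $\tau>0$, the minimizer of the limiting criterion over all of $\mathbb R$ is symmetric about $\rho_*\tau$ and does not exceed $\Lambda_*$. Hence $E\Lambda_*\ge2\tau$, and $E(\Lambda_*^2-2\tau\Lambda_*)\ge\mathrm{Var}\,\Lambda_*>0$. □

A coarse grid cannot turn the loss in (i) into a gain. If $p/N=o(r)$ and $Js$ is bounded, then every nonzero grid point is at least $cs$. So (7) gives $L(\hat\lambda)\ge L(0)$ with high probability.

We now specialize to the standard methods. Resampling is done within each sample, and $B$ is at most polynomial in $N$.

*Ordinary bootstrap (BOOT).* The $w_j$ are the multiplicities in $B$ independent resamples, and $v_j=1$. Loh used $B=25$.

*Out-of-bag bootstrap (OOB).* The $w_j$ are the same. Within each sample, $v_j$ is spread evenly over the observations with $w_{ji}=0$.

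*The .632 bootstrap.* The criterion is .632 times that of *OOB* plus .368 times the apparent error rate, for which $w=v=1$.

*Repeated cross-validation.* Each sample is split at random into $F$ equal folds, with $F\ge2$ fixed. This is repeated independently $B$ times.

Multinomial counts are independent Poisson variables conditioned on an event of probability at least $N^{-C}$. Likewise, fold labels are conditioned independent uniform labels. It follows that, with high probability, these plans satisfy Condition B and all inner products of their weights are uniformly within $o(1)$ of the values for independent entries.

For two different resamples these values are $\|w_j\|^2=2$, $\|w_j-w_l\|^2=2$ and $\langle v_j,v_l\rangle=1$. For *OOB*, $\|v_j\|^2=e$. For folds, $\|v_j\|^2=F$, and the test weights of one split are orthogonal. Folds from different splits have $\langle v_j,v_l\rangle=1$ and $\|w_j-w_l\|^2=2/(F-1)$.

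Theorem 1 holds along every sequence of plans, and (12) depends only on limits. So it applies to these random plans with $\rho$ and $V$ as in Table 1, where

$$q_x(t)=(t^2+x\eta^2)^{1/2}-x^{1/2}\eta,\qquad p_B=\max(N^{2/3}B^{-1/3},N^{3/5}).$$

**Table 1.** Constants of the standard procedures ($t\ge0$)

| Procedure | $\rho$ | $NV(t)/b$ | Critical dimension | Fraction of gain |
|---|---|---|---|---|
| *BOOT* | 1 | $t/B+(1-1/B)q_2(t)$ | $p_B$ | 1 |
| *LOO* | 1 | $t$ | $N^{2/3}$ | 1 |
| $F$-fold | $F/(F-1)$ | $t/B+(1-1/B)q_{2/(F-1)}(t)$ | $p_B$ if $F\ge3$ | $1-(F-1)^{-2}$ |
| *OOB* | 2 | $et/B+(1-1/B)q_2(t)$ | none | 0 |
| .632 | 1.264 | $.368^2t+2(.368)(.632)q_1(t)+.632^2\times$ (*OOB* entry) | $N^{2/3}$ | $1-.264^2$ |

For the next two corollaries we assume $\lambda_0\ge cp/N$, so that there is a gain $a\lambda_0^2$ to be had. This is automatic in Loh's third configuration, where $\bar\omega=\mathrm{tr}\Omega/p$.

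**Corollary 2** *Assume $\lambda_0\ge cp/N$. Let $p^*$ be the critical dimension of a procedure in Table 1. If $p/p^*\to0$, the procedure is eventually worse than USUAL. If $p/p^*\to\infty$, then $\{R(0)-R(\hat\lambda)\}/(a\lambda_0^2)$ converges to the entry in the last column. For OOB and two-fold cross-validation, the upper limit of this ratio is at most zero for all $p$ and $B$ under consideration.*

*Proof.* For *LOO* and the .632 bootstrap, $r\asymp N^{-1/3}$. For the other procedures,

$$r\asymp(NB)^{-1/3}+\min\{N^{-1/3},(Np)^{-1/4}\}.$$

Now apply Corollary 1. □

The transition can be located exactly. For a standard Brownian motion $\mathcal W$, let $\Lambda_\tau$ minimize $x^2-2\tau x+\mathcal W(x)$ over $x\ge0$. Put

$$g_1(\tau)=E(\Lambda_\tau^2-2\tau\Lambda_\tau),\qquad g_2(\tau)=(1-\tau^2)\Phi(\tau)-\tau\phi(\tau).$$

**Corollary 3** *Assume $\lambda_0\ge cp/N$, and let $0<\tau<\infty$.*

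*(i) For BOOT with $B=o(N^{1/5})$, or LOO with $B=1$, put $r_1=\{b/(a^2NB)\}^{1/3}$. If $\lambda_0/r_1\to\tau$, then $\{R(\hat\lambda)-R(0)\}/(ar_1^2)\to g_1(\tau)$.*

*(ii) For BOOT with $B/N^{1/5}\to\infty$, put $r_2=\{b/(8\sqrt2a^2\eta N)\}^{1/2}$. If $\lambda_0/r_2\to\tau$, then $\{R(\hat\lambda)-R(0)\}/(ar_2^2)\to g_2(\tau)$.*

*Each of $g_1$ and $g_2$ changes sign exactly once on $(0,\infty)$, from positive to negative. The zero of $g_2$ is approximately 0.84.*

*Proof.* In (i), $\eta\asymp r_1^{1/2}$ and $r_1B^2\to0$. So $V(r_1x)\sim a^2r_1^4x$ and the limiting process is Brownian. In (ii), $r_2\asymp N^{-2/5}$ and $\eta\asymp N^{-1/5}$, so $V(r_2x)\sim4a^2r_2^4x^2$. The limiting process is then linear, and $\Lambda/r_2$ tends in law to the positive part of an $N(\tau,1)$ variable. This gives $g_2$, which satisfies $g_2(0)=1/2$ and $g_2'(\tau)=-2\tau\Phi(\tau)$.

For $g_1$ we use a scaling identity of a kind familiar for Chernoff's distribution (see Janson 2013). Put $H(\tau)=E\max_{x\ge0}\{2\tau x-x^2-\mathcal W(x)\}$. Replacing $x^2$ by $\alpha x^2$ changes this to $\alpha^{-1/3}H(\tau\alpha^{-1/3})$. The maximizer is unique and has all moments, so we may differentiate in $\tau$ and $\alpha$ to obtain

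$$2E\Lambda_\tau=H',\qquad E\Lambda_\tau^2=(H+\tau H')/3.$$

Hence $3g_1=(H-\tau H')-\tau H'$. As $H$ is convex, the first term is nonincreasing. As $H'>0$, $\tau H'$ increases strictly to infinity. Finally $g_1$ is continuous and $g_1(0)>0$. □

Additional resamples are of no help in low dimension. If $p=o(N^{1/3})$, then $\eta=o(r)$, and (12) gives for *LOO*, and for *BOOT* with any of our values of $B$,

$$R(\hat\lambda)-R(0)\sim g_1(0)\Big\{\frac{8\phi(\Delta/2)}{\pi\Delta}\Big\}^{1/3}N^{-2/3}.$$

This depends on the populations only through $\Delta$. For fixed $p$, *USUAL* is within $O(1/N)$ of the Bayes error rate (Okamoto 1963), so tuning multiplies the excess error by an unbounded factor.

## 4 Conclusion

Under Conditions A and B, the leading effect of tuning a ridge rule by sample reuse depends on the plan only through the two quantities in (3). The factor $\rho$ determines what multiple of the optimal ridge parameter is being estimated. The function $V$ determines the noise in that estimate. No plan in the class overcomes this noise below dimension $N^{3/5}$, and plans with $\rho=2$ give up the whole gain even when the noise is negligible. The closed form rule has neither defect for $p\ge N^\varepsilon$.

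The results are asymptotic and rely on normality. We have not treated unequal sample sizes, dimensions proportional to $N$, the case $\omega\to0$, or plans such as the $m$ out of $n$ bootstrap with $m=o(n)$.

## 5 Appendix

Below, $w$ and $v$ are weights as in Condition B, or zero. A dot denotes differentiation in $\lambda$. When a smooth function of $\lambda$ is given a bound that is free of $\lambda$, the bound holds uniformly on $[0,1]$ and for any fixed number of derivatives. Put $f_w=2\bar\xi_w-A_w\delta$, which is linear in $w$, and $\delta_\perp=(\Omega-\bar\omega I)\delta$. Then $\delta'\delta_\perp=0$ and $|\delta_\perp|=\Delta\omega$.

**Lemma 1** *Let $z$ be a nonrandom bounded vector, possibly depending smoothly on $\lambda$, and $P$ a nonrandom matrix of bounded norm. For a set $g$ of $K$ indices, let a superscript $g$ mean that $\xi_i$ is replaced by 0 for $i\in g$. Then:*

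*(a) $\bar\xi_w$, $m_w$, $A_w$, $Q_w-Q_0$ and $\beta_w-\beta_0$ are $O_\prec(h)$ in Euclidean or operator norm.*

*(b) $z'(\beta_w-\beta_0)$, $\bar\xi_v'\beta_w$ and $m_v'\beta_w$ are $O_\prec(\chi)$. Also $z'f_w\prec N^{-1/2}$ and $\beta_w(0)=\delta+f_w+O_\prec(h^2)$.*

*(c) $|\beta_w-\beta_w^g|\prec K\sqrt p/N$ and $\xi_i'(\beta_w-\beta_0)\prec h$.*

*(d) Up to $O_\prec(\sqrt p/N)$,*

$$f_w'Pf_v=\langle w,v\rangle(4+\Delta^2)\,\mathrm{tr}P/N,\qquad f_w'A_vz=-\langle w,v\rangle\,p\,\delta'z/N.$$

*Proof.* By Bernstein's inequality, fixed linear forms in $\bar\xi_w$ and $m_w$, fixed bilinear forms in $A_w$, and $\kappa_w-1$ are $O_\prec(N^{-1/2})$. The same inequality on a net of the unit sphere gives the first three bounds in (a). The rest of (a) and (b) follows from the resolvent identity and

$$\beta_w-\beta_0=Q_w\{d_w-\delta-[(1-\lambda)(S_w-I)+\lambda(\kappa_w-1)\Omega]\beta_0\},$$

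in which replacing $Q_w$ by $Q_0$ costs $O_\prec(h^2)$.

For (c), use the analogous identity for $\beta_w-\beta_w^g$. We have $|\xi_i|\prec\sqrt p$, and $\xi_i'\beta_w^g\prec1$ for $i\in g$ by independence. Thus $d_w-d_w^g$, $(S_w-S_w^g)\beta_w^g$ and $\kappa_w-\kappa_w^g$ are all $O_\prec(K\sqrt p/N)$. For $g$ containing $i$, independence then gives

$$\xi_i'(\beta_w-\beta_0)=\xi_i'(\beta_w^g-\beta_0)+O_\prec(Kh^2)\prec h.$$

These arguments hold at each point of a fixed complex neighbourhood of $[0,1]$. A polynomial net makes them uniform, and Cauchy's formula gives the bounds on derivatives.

For (d), write $f_w=N^{-1}\sum w_if^{(i)}$ with $f^{(i)}=2\xi_i-(\xi_i\xi_i'-I)\delta$. Then

$$\mathrm{Cov}f^{(i)}=(4+\Delta^2)I+\delta\delta',\qquad Ef^{(i)\prime}(\xi_i\xi_i'-I)z=-(p+1)\delta'z.$$

This gives the stated means up to $O(1/N)$. Each expression is a double sum over observations. Apart from powers of $\log N$, its off-diagonal part has variance $O(p/N^2)$ and its diagonal part has variance $O(p^2/N^3)$. It is a Gaussian polynomial of degree at most four, so its centered $L^k$ norms are bounded by constant multiples of its standard deviation. □

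**Lemma 2** *We have $\ell(\lambda)\ge c\lambda^2$ on $[0,1]$ and $\ell(\lambda)=a\lambda^2+O(\lambda^3)$. Moreover $M_{wv}-M_{00}\prec h$, $L-M_{10}\prec\chi^2$, and*

$$\dot M_{wv}(0)=-\frac{\phi(\Delta/2)}{2\Delta}f_{w-v}'\delta_\perp-2a\lambda_0\langle w,w-v\rangle+O_\prec(h\chi).$$

*Consequently (7) and (8) hold.*

*Proof.* Let $Y$ have the spectral distribution of $\Omega$ at the unit vector $\delta/\Delta$. Its variance is $\omega^2$. Put $Y_\lambda=(1-\lambda+\lambda Y)^{-1}$. The angle $\vartheta$ between $\beta_0(\lambda)$ and $\delta$ satisfies $\sin^2\vartheta=\mathrm{Var}\,Y_\lambda/EY_\lambda^2$. This is at least $c\lambda^2$ and equals $\omega^2\lambda^2+O(\lambda^3)$. Since $M_{00}=\Phi(-\Delta\cos\vartheta/2)$, the assertions about $\ell$ follow.

The bound on $M_{wv}-M_{00}$ follows from Lemma 1(a). Next, $L$ is the average of the two values $\Phi\{-(\delta'\beta_1/2\pm m_1'\beta_1)/|\beta_1|\}$. It is even in $m_1'\beta_1\prec\chi$, so $L-M_{10}\prec\chi^2$.

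Write $\beta=\beta_w(0)$, $\varsigma^2=\beta'S_v\beta$ and $z=d_v-S_v\beta$. We have $\dot\beta_w(0)=\beta-\kappa_wS_w^{-1}\Omega\beta$. Direct differentiation gives

$$\dot M_{wv}(0)=\frac{\kappa_w}{2\varsigma}\,\phi\Big(\frac{d_v'\beta}{2\varsigma}\Big)\,z'(S_w^{-1}\Omega\beta-\hat\omega\beta),\qquad \hat\omega=\frac{\beta'S_vS_w^{-1}\Omega\beta}{\varsigma^2}.$$

The scalar factor is $\phi(\Delta/2)/(2\Delta)+O_\prec(h)$, and $\hat\omega=\bar\omega+O_\prec(h)$. As $z=d_v-d_w+(S_w-S_v)\beta$, Lemma 1 gives

$$z=-f_{w-v}+A_{w-v}f_w+O_\prec(h\chi),\qquad z'\beta\prec\chi,$$

$$S_w^{-1}\Omega\beta-\bar\omega\beta=\delta_\perp+(\Omega-\bar\omega I)f_w-A_w\Omega\delta+O_\prec(h^2).$$

Up to $O_\prec(h\chi)$, the inner product in $\dot M_{wv}(0)$ is therefore

$$-f_{w-v}'\delta_\perp+\{f_w'A_{w-v}\delta_\perp-f_{w-v}'(\Omega-\bar\omega I)f_w+f_{w-v}'A_w\Omega\delta\}.$$

By Lemma 1(d), and to the same accuracy, the braces equal

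$$-\langle w,w-v\rangle\{(4+\Delta^2)(\mathrm{tr}\Omega-p\bar\omega)+p\Delta^2\bar\omega\}/N=-\langle w,w-v\rangle\Delta^2\omega^2\lambda_0+O(1/N).$$

This proves the formula for $\dot M_{wv}(0)$. Taylor's theorem for $L-M_{00}$ and $M_{wv}-M_{00}$ gives (7) and (8). □

In the next two lemmas, $j$ and $l$ are among the members used to form the blocks. Let $\Phi_K$ be the distribution function of one coordinate of $u_i$. Its density is proportional to $\{1-x^2/(K-1)\}_+^{(K-4)/2}$. Hence $\Phi_K-\Phi$ and its derivatives are $O(1/K)$ on compact sets. The one and two dimensional projections of $u_i$ have densities bounded by $Ce^{-|x|^2/4}$, and these are within $O(1/K)$ of the normal densities on compact sets.

**Lemma 3** *Uniformly over intervals $I\subset[0,1]$, $E\{\nu_j(I)\mid\mathcal F\}\prec\zeta|I|+K/N$.*

*Proof.* Drop $j$ and write $\beta=\beta_w$. Let $\theta_g$ be the average of $(W_{wi},W_{wi}^2)'$ over block $g$. Let $\theta_g^0$ be the same average for $W_{0i}$, and put $\theta^0=E\theta_g^0$. Then $\theta_g^0-\theta^0\prec K^{-1/2}$. By Lemma 1,

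$$W_{wi}-W_{0i}=\xi_i'(\beta-\beta_0)+O_\prec(\chi)\prec h.$$

Let $D_g$ be the $2\times p$ matrix with rows $K^{-1}\sum_{i\in g}\xi_i'$ and $2K^{-1}\sum_{i\in g}(W_{0i}\xi_i-\beta_0)'$. It is centered and depends only on block $g$. We obtain

$$\theta_g-\theta_g^0=D_g(\beta-\beta_0)+O_\prec(\chi)\prec hK^{-1/2}+\chi. \tag{13}$$

For the last bound, replace $\beta$ by the independent vector $\beta^g$, at a cost of $O_\prec(Kh^2)$.

Put $\Psi_K(\theta)=\Phi_K\{-\theta_1/(\theta_2-\theta_1^2)^{1/2}\}$, and define $\Psi$ in the same way from $\Phi$. By (9), $P(W_{wi}<0\mid\mathcal F)=\Psi_K(\theta_g)$. This is the classical unbiased estimate of a normal tail probability. In particular $E\Psi_K(\theta_g^0)=\Psi(\theta^0)$.

Write Av for $(K/N)\sum_gv_g$, where $v_g$ is the test weight on block $g$. Its total mass is $1+O_\prec(K/N)$. Let

$$\epsilon_g=\nabla\Psi_K(\theta_g^0)-\nabla\Psi(\theta^0)\prec K^{-1/2}.$$

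By Taylor's theorem and (13),

$$\mathrm{Av}\,\Psi_K(\theta_g)=\mathrm{Av}\,\Psi_K(\theta_g^0)+\nabla\Psi(\theta^0)'\mathrm{Av}(\theta_g-\theta_g^0)+(\mathrm{Av}\,\epsilon_g'D_g)(\beta-\beta_0)+O_\prec(\zeta).$$

The terms $\Psi_K(\theta_g^0)$, $\theta_g^0$ and $\epsilon_g'D_g$ are independent across blocks. We apply Hoeffding's inequality to them and to their derivatives, after truncating each on the exceptional event of its own block. The truncation causes only an additive error $O(N^{-D})$.

The averages of the first two terms are within $O_\prec(N^{-1/2})$ of $\Psi(\theta^0)$ and $\theta^0$. For a fixed unit vector $z$ we have $\epsilon_g'D_gz\prec1/K$. So $\mathrm{Av}\,\epsilon_g'D_g$ is the sum of a nonrandom vector of norm $O_\prec(1/K)$ and a fluctuation of norm $O_\prec(hK^{-1/2})$. By Lemma 1(a) and (b), its product with $\beta-\beta_0$ is $O_\prec(\zeta)$.

Finally let $\bar\theta=N^{-1}\sum_iv_i(W_{wi},W_{wi}^2)'=\mathrm{Av}\,\theta_g+O_\prec(K/N)$. We have exactly

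$$\bar\theta_1=d_v'\beta/2,\qquad \bar\theta_2-\bar\theta_1^2=\beta'S_v\beta+\{(m_v-m_w)'\beta\}^2.$$

Thus $\bar\theta-\theta^0\prec\chi$ and $\Psi(\bar\theta)=M_{wv}+O_\prec(\chi^2)$. Collecting terms,

$$\mathrm{Av}\,\Psi_K(\theta_g)=\Psi(\theta^0)+\nabla\Psi(\theta^0)'(\bar\theta-\theta^0)+O_\prec(\zeta)=M_{wv}+O_\prec(\zeta).$$

The remainder also has derivative $O_\prec(\zeta)$, so its increment is $O_\prec(\zeta|I|)$. The leftover observations contribute $O_\prec(K/N)$. □

**Lemma 4** *With high probability the following hold for distinct $i,i'$ in one block and subintervals $I_1,I_2$ of an interval $I\subset[0,1]$ of length $t$. All expectations are conditional on $\mathcal F$.*

*(a) $E|Y_{ji}(I_1)|\le CK^{1/2}t$.*

*(b) $E|Y_{ji}(I_1)Y_{li'}(I_2)|\le CKt^2+e^{-cK}$.*

*(c) If $I\subset[0,\lambda_N]$, then $E|Y_{ji}(I_1)Y_{li}(I_2)|\le CK\{\Gamma_{jl}(I,I)+h_0\}$ and*

$$EY_{ji}(I_1)Y_{li}(I_2)=b\Gamma_{jl}(I_1,I_2)+o(\Gamma_{jl}(I,I))+O(Kh_0).$$

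*Proof.* Dividing $W_{w_ji}$ by $|T_g'\beta_{w_j}|$ gives

$$U_j(\lambda)=\gamma_j(\lambda)+e_j(\lambda)'u_i,\qquad e_j=T_g'\beta_{w_j}/|T_g'\beta_{w_j}|,$$

where $\gamma_j$ is a smooth function of $\theta_g$.

On any subspace of bounded dimension that is independent of block $g$, $T_g'$ preserves inner products of unit vectors up to $O_\prec(K^{-1/2})$. Also $|T_g'z|\le\max_{i\in g}|\xi_i'z|$, so $T_g'(\beta_w-\beta_0)\prec h$ by Lemma 1(c). With (13), it follows that $\gamma_j$, $e_j$ and their derivatives are bounded, and that $|\gamma_j-\gamma_l|+|e_j-e_l|\prec h$.

Since $|u_i|\le K^{1/2}$, a sign change of $U_j$ in $I$ forces $|U_j|\le CK^{1/2}t$ at the left end of $I$. This proves (a).

Given $u_i$, the vector $u_{i'}+u_i/(K-1)$ is uniform on a sphere in $u_i^\perp$ of radius asymptotic to $K^{1/2}$. At the left end of $I$, the projection of $e_l$ on $u_i^\perp$ has length at least 1/2, except with probability $e^{-cK}$. Then $e_l'u_{i'}$ has a bounded conditional density. This proves (b).

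In the geometric estimates below, $o(1)$ stands for $O(N^{-c})$. On $[0,\lambda_N]$ the preceding facts give

$$\gamma_j=\Delta/2+o(1),\qquad \dot\gamma_j=o(1),\qquad \dot e_j=e^*+o(1), \tag{14}$$

where $e^*=-T_g'\delta_\perp/\Delta$ has length $\omega+o(1)$. We distinguish three cases.

*First case: $w_j=w_l$.* The signs of $U_j(\lambda)$ and $U_j(\tilde\lambda)$ differ on a double wedge in the plane spanned by $e_j(\lambda)$ and $e_j(\tilde\lambda)$. By (14), its angle is $(\omega+o(1))|\lambda-\tilde\lambda|$. In orthonormal coordinates whose first axis is $e_j(\lambda)$, its vertex is $(-\Delta/2,0)+o(1)$. Integration in polar coordinates shows that its probability is asymptotic to

$$\omega|\lambda-\tilde\lambda|\,\phi(\Delta/2)\int|x|\phi(x)dx=b|\lambda-\tilde\lambda|.$$

For indicators, $2YY'=Y+Y'-|Y-Y'|$. Taking double increments gives the expansion in (c), and the inequality follows from (a).

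*Second case: $w_j\ne w_l$ and $p<N^{1/4}$.* Here $|U_j-U_l|\le Kh$, so at any given $\lambda$ the signs differ with probability $O(Kh)$. Also $0\le\psi_{jl}(x)-|x|\le Ch$. This reduces (c) to the first case.

*Third case: $w_j\ne w_l$ and $p\ge N^{1/4}$.* Write $\psi=\psi_{jl}$. By Condition B, $\psi(0)\asymp h$. The vector $z=\beta_{w_j}^g(0)-\beta_{w_l}^g(0)$ is independent of block $g$. By Lemma 1 it equals $f_{w_j-w_l}+o(h)$, it has length $\Delta\omega\psi(0)+o(h)$, and its inner products with $\delta$ and $\delta_\perp$ are $o(h)$.

Lemma 1(c), applied also to the derivative, shows that $T_g'(\beta_{w_j}-\beta_{w_l})=T_g'z+o(h)$ on $[0,\lambda_N]$. Since $T_g'$ is nearly an isometry on the span of $\delta$, $\delta_\perp$ and $z$,

$$e_j(\lambda)-e_l(\tilde\lambda)=(\lambda-\tilde\lambda)e^*+T_g'z/\Delta+o(|\lambda-\tilde\lambda|+h),$$

and the two leading terms are asymptotically orthogonal. Put $x=\lambda-\tilde\lambda$. The angle between $e_j(\lambda)$ and $e_l(\tilde\lambda)$ is then $\vartheta=(\omega+o(1))\psi(x)\ge ch$.

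The joint density of $U_j(\lambda)$ and $U_l(\tilde\lambda)$ is thus at most $C/h$. With (a), the absolute moment in (c) is at most $CK\min(t,t^2/h)\le CK\Gamma_{jl}(I,I)$.

By (13) and (14), $\gamma_j(\lambda)-\gamma_l(\tilde\lambda)=o(\vartheta)$. So the equations $U_j(\lambda)=U_l(\tilde\lambda)=0$ again fix the planar projection of $u_i$ at $(-\Delta/2,0)+o(1)$. The joint density at $(0,0)$ is $(1+o(1))\phi(\Delta/2)\phi(0)/\vartheta$.

Given these equations, the remaining part of $u_i$ is centered. Its covariance matrix is $1+o(1)$ times the projection on the orthogonal complement of the plane. By (14), $\dot U_j(\lambda)$ and $\dot U_l(\tilde\lambda)$ have conditional means $o(1)$. Their conditional covariance is, up to $o(1)$, the squared length of the projection of $e^*$ on that complement, namely $\omega^2\psi(0)^2/\psi(x)^2$.

On approximating the indicators by smooth functions, we see that the mixed derivative of their joint expectation is the joint density at $(0,0)$ times the conditional expectation of $\dot U_j\dot U_l$. Hence

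$$\frac{\partial^2}{\partial\lambda\,\partial\tilde\lambda}EY_{ji}(\lambda)Y_{li}(\tilde\lambda)=\frac b2\psi''(x)+\frac{O(N^{-c})}{\psi(x)}.$$

Integrate over $I_1\times I_2$. The first term gives $b\Gamma_{jl}(I_1,I_2)$. The integral of $1/\psi$ is at most $C\min(t^2/h,\,t\log N)\le C\Gamma_{jl}(I,I)\log N$. This proves (c). □

**Lemma 5** *For LOO, form the blocks from $w=v=1$. Then (8) holds with $\rho=1$ and*

$$\nu(\lambda)=\frac1N\sum_g\sum_{i\in g}[\tilde Y_i(\lambda)-E\{\tilde Y_i(\lambda)\mid\mathcal F\}]+\varrho(\lambda)+O_\prec(s^2/K^2)$$

*at each $\lambda$. Here the indicators $\tilde Y_i$ satisfy Lemma 4 with $j=l$, and $\varrho$ is $\mathcal F$-measurable with Lipschitz constant $O_\prec(\zeta)$.*

*Proof.* Drop the subscript $w=1$. Let $\tilde x_i$ be $x_i$ minus the mean of its own sample, and put $q_i=\tilde x_i'Q\tilde x_i$. Deleting observation $i$ changes $d$ to $d-c_2\tilde x_i$, and changes $S$ to a multiple of $S-c_3\tilde x_i\tilde x_i'$. The vector to be classified becomes $d/2+c_1\tilde x_i$. Here

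$$c_2=1/(n-1),\qquad c_1=1+c_2/2,\qquad c_3=n/\{(n-1)N\}.$$

The change in the trace factor is equivalent to a change of $O_\prec(1/N)$ in $\lambda$. Put $c_4=(1-\lambda)c_3$. With the trace factor held fixed, the Sherman–Morrison formula shows that the leave-one-out score, multiplied by $1-c_4q_i>0$, is

$$W_i-(c_1c_2+c_4d'\beta/2)q_i+c_4(\tilde x_i'\beta)^2/2.$$

This has derivative $O_\prec(1)$. So the actual score has the sign of

$$W_i-\alpha q_i+O_\prec(1/N),\qquad \alpha=\{2+(1-\lambda)d'\beta/2\}/N.$$

Let $\alpha_0$ be the population value of $\alpha$. After division by $|T_g'\beta|$, the last expression becomes $\tilde\gamma+e'u_i-P(u_i,\lambda)+O_\prec(1/N)$, where

$$\tilde\gamma=\gamma-\frac{\alpha_0\mathrm{tr}Q_0}{|T_g'\beta|},\qquad P(u_i,\lambda)=\frac{\alpha q_i-\alpha_0\mathrm{tr}Q_0}{|T_g'\beta|}.$$

Define $\tilde Y_i=1\{\tilde\gamma+e'u_i<0\}$. The shift of $\gamma$ is $O(h^2)$ and preserves (14), so Lemma 4 applies to $\tilde Y_i$.

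By (9), $P$ is a quadratic polynomial in $u$ with $\mathcal F$-measurable coefficients. Lemma 1(a) and concentration of Gaussian quadratic forms give

$$\tilde x_i'Q\tilde x_{i'}=1\{i=i'\}\,\mathrm{tr}Q_0+O_\prec(\sqrt p+ph).$$

The residual corresponding to an arbitrary point $u$ of the sphere is $\sum_{i\in g}K^{-1}(1+u_i'u)\tilde x_i$, and these coefficients have sum of squares one. Hence $P$ and $\dot P$ are $O_\prec(z)$ on the whole sphere, where $z=K(\sqrt p/N+h^3)\le\zeta$. On each great circle $P$ is a trigonometric polynomial of degree two, so its angular derivative is also $O_\prec(z)$.

The leave-one-out error indicator therefore differs from $\tilde Y_i$ with conditional probability $O_\prec(z)$. By Bernstein's inequality over the blocks, the conditionally centered average of these differences is $O_\prec\{(Kz/N)^{1/2}+K/N\}$. This is $O_\prec(s^2/K^2)$, because here $s^2\ge c\max(N^{-2/3},hN^{-1/2})$.

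It remains to find the conditional mean. The coordinate $e'u_i$ is independent of the direction of the rest of $u_i$. Let $P^*$ be the value of $P$ at the point with that direction and with coordinate $-\tilde\gamma$. Wherever the perturbation can affect the sign, $P-P^*\prec z^2$. The conditional error probability is thus

$$\Phi_K(-\tilde\gamma)+\Phi_K'(-\tilde\gamma)E(P^*\mid\mathcal F)+O_\prec(z^2+1/N).$$

The remainder is $O_\prec(s^2/K^2)$. The middle term has Lipschitz constant $O_\prec(z)$, since $e$ and $\tilde\gamma$ move at bounded speed. The first term is $\Phi_K(-\gamma)+\Theta+O_\prec(h^2K^{-1/2})$, derivatives included, where

$$\Theta(\lambda)=\phi\Big(\frac{\delta'\beta_0}{2|\beta_0|}\Big)\frac{\alpha_0\mathrm{tr}Q_0}{|\beta_0|}.$$

This nonrandom function has $\ddot\Theta=O(h^2)$ and

$$\dot\Theta(0)=-\frac{\phi(\Delta/2)}{N\Delta}\Big\{2(\mathrm{tr}\Omega-p\bar\omega)+\frac{\Delta^2}{2}\mathrm{tr}\Omega\Big\}=-2a\lambda_0+O(1/N).$$

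Set $\nu=\hat R-M_{11}-\Theta$. Lemma 2 with $w=v=1$ gives (8) with $\rho=1$. The proof of Lemma 3, applied to the average of $\Phi_K(-\gamma)$, gives the stated form of $\nu$. □
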